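# A sharp normal approximation for the centered nearest neighbor imputation estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** A population mean is estimated by $K$-nearest neighbor imputation from $n$ observations whose responses are missing at random. The covariate may have any distribution on $\mathbb R^d$, and no smoothness is required. It is assumed that the propensity score is bounded away from zero and that the response is not a function of the covariate. The estimator is standardized by its own mean and variance. For $2\le q<\infty$ and $K=o(n)$, it is asymptotically normal for all such distributions with a finite $q$th response moment if and only if $K=O(n^{(q-2)/(q-1)})$. For $q\ge4$, a Berry-Esseen bound of order $\{K^{(q-1)/(q-2)}/n\}^{1/2}$ is proved, which becomes $(K/n)^{1/2}$ for bounded responses. When it tends to zero, this is the exact worst-case order, provided that $K$ is bounded or grows faster than $\log n$. A bound centered at the population mean follows for a scalar covariate and a regression function of bounded variation.

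**Keywords** Berry-Esseen bound · Matching · Missing at random · Nearest neighbor imputation · Stein's method

## 1 Introduction

Nearest neighbor (NN) imputation is attractive when the covariate distribution is irregular, because the neighborhoods adapt to the data. Its large-sample theory, however, has mostly been developed for smooth regression functions and regular densities. It is therefore useful to know how far the normal approximation extends without these conditions, and how many neighbors it can tolerate.

Let

$$(X_i,Y_i,\delta_i),\qquad i=1,\dots,n, \tag{1.1}$$

be independent copies of $(X,Y,\delta)$. The covariate $X\in\mathbb R^d$ is always recorded, and $Y$ is recorded when $\delta=1$. Units with $\delta_i=1$ are called donors. Throughout, the responses are missing at random and the usual overlap condition holds:

$$P(\delta=1\mid X,Y)=p(X)\ge\eta>0. \tag{1.2}$$

Write $\mu=EY$, $m(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. If $Y_{i(s)}$ is the response of the $s$th donor nearest to $X_i$, the NN imputation estimator is

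$$\mu_{NN}=\frac1n\sum_{i=1}^n\Big\{\delta_iY_i+\frac{1-\delta_i}{K}\sum_{s=1}^KY_{i(s)}\Big\}. \tag{1.3}$$

Ning and Cheng (2010, Theorem 1) considered fixed $K$, $EY^2<\infty$ and differentiable $m$, $p$ and $\sigma^2$, without an explicit overlap condition. They stated that $\sqrt n(\mu_{NN}-\mu)$ is asymptotically normal with variance

$$\operatorname{Var}(Y)+\Big(1+\frac1K\Big)E[\sigma^2(X)\{1-p(X)\}]+E\Big[\frac{\sigma^2(X)\{1-p(X)\}^2}{p(X)}\Big]. \tag{1.4}$$

The literature on matching shows that this statement needs two corrections. First, the bias need not be negligible for a multivariate covariate (Abadie and Imbens 2006). Second, the last term of (1.4) lacks a geometric factor. For regular densities the factor is $1+1/(2K)$ when $d=1$ (Abadie and Imbens 2006), and Chen and Han (2024) found it for every $d$.

A growing $K$ was studied by Lin et al. (2023) for bias-corrected matching. Viel et al. (2025) treated the uncorrected estimator for $d\le3$, with Lipschitz densities and a twice continuously differentiable regression function. The closest quantitative result is that of Shi et al. (2024). For the leading term of the bias-corrected estimator, they obtained a Berry-Esseen bound of order $K^{40/(8+s)}/\sqrt n$ under bounded conditional moments of order $4+s$, $0<s\le1$. Their covariate densities are Lipschitz and bounded above and below on a compact convex set. Without a density, Chatterjee (2008, Theorem 3.4) obtained the Wasserstein rate $K^4/\sqrt n$ for sums of bounded functions of $K$ nearest neighbors.

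The present study concerns the fluctuation of the uncorrected estimator (1.3) about its mean, for an arbitrary covariate distribution. Section 2 gives a Berry-Esseen bound whose order is $K^{3/4}/\sqrt n$ under an unconditional fourth moment, and $K^{1/2}/\sqrt n$ under a bounded conditional fourth moment. It also determines exactly how fast $K$ may grow under a given moment condition. Section 3 constructs the designs that make these results sharp, and Sect. 4 discusses their scope. Proofs are collected in the Appendix.

## 2 Nearest neighbor imputation

Distances may be measured in any norm. Ties are broken by randomization, in the manner of Devroye et al. (1994). Each unit receives an independent uniform variable $U_i$, and unit $i$ ranks the donors $j$ lexicographically by $(\|X_j-X_i\|,|U_j-U_i|)$.

Assume $1\le K\le\eta n/4$. There are fewer than $K$ donors with probability at most $e^{-\eta n/4}$. To define moments, the vacant terms $Y_{i(s)}$ are then set equal to $\mu$. Any other rule changes the distribution function of the estimator by at most $e^{-\eta n/4}$.

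Put $\sigma_n^2=n\operatorname{Var}(\mu_{NN})$. Each observed response has weight at least $1/n$ in (1.3). Conditioning on all $(X_i,U_i,\delta_i)$ therefore gives

$$\sigma_n^2\ge\eta\,E\sigma^2(X). \tag{2.1}$$

The error of the normal approximation is

$$D_n=\sup_x\big|P\{\sqrt n(\mu_{NN}-E\mu_{NN})/\sigma_n\le x\}-\Phi(x)\big|. \tag{2.2}$$

With $M_q(x)=E(|Y-\mu|^q\mid X=x)$, define

$$\Lambda_q^q=\inf_{L\ge0}\big[L+\sqrt K\,E\{M_q(X)-L\}_+\big]. \tag{2.3}$$

This is the mean of $M_q(X)$ over its upper tail of probability $K^{-1/2}$ (cf. Rockafellar and Uryasev 2000). It satisfies

$$E|Y-\mu|^q\le\Lambda_q^q\le\min\big\{\sqrt K\,E|Y-\mu|^q,\ \operatorname{ess\,sup}M_q(X)\big\}. \tag{2.4}$$

**Theorem 1** *Assume (1.2), $1\le K\le\eta n/4$, $\sigma_n>0$, and $E|Y|^q<\infty$ for some $4\le q<\infty$. Then*

$$D_n\le C\sqrt{\frac Kn}\,\Big(\frac{\Lambda_q}{\sigma_n}\Big)^{q/(q-2)}, \tag{2.5}$$

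*where $C$ depends only on $d$, $\eta$ and $q$.*

The covariate may be discrete, singular or unbounded, and $m$, $p$ and $\sigma^2$ need only be measurable. If $E\sigma^2(X)>0$, then (2.1) and (2.4) give $D_n=O(\epsilon_n)$, where

$$\epsilon_n=\big\{K^{(q-1)/(q-2)}/n\big\}^{1/2}. \tag{2.6}$$

If $M_4$ is also bounded, then $D_n=O(\sqrt{K/n})$, so every $K=o(n)$ is allowed. Under an unconditional moment assumption the range is smaller.

**Theorem 2** *Let $d\ge1$, $2\le q<\infty$ and $K=K_n=o(n)$.*

(a) *If $K=O(n^{(q-2)/(q-1)})$, then $D_n\to0$ for every distribution satisfying (1.2), $E|Y|^q<\infty$ and $E\sigma^2(X)>0$.*

(b) *Otherwise there is one such distribution, not depending on $n$, for which no deterministic centering and scaling of $\mu_{NN}$ gives the limit $N(0,1)$. It can be chosen with $p\ge1/2$, and with $m$, $p$, $\sigma^2$ and the density of $X$ infinitely differentiable.*

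The case $q=2$ is the moment condition of Ning and Cheng (2010). For bounded $K$, their differentiability assumptions are not needed for normality about the mean. Even with those assumptions, normality can fail for any unbounded sequence $K=o(n)$. Three moments allow $K=O(n^{1/2})$, and four allow $K=O(n^{2/3})$.

The rate is also sharp. Let $\mathcal P_q$ be the class of distributions satisfying (1.2) with $\eta=1/2$, $E\sigma^2(X)\ge1/2$ and $\|Y-\mu\|_q\le2$. For $q=\infty$, read (2.6) as $\epsilon_n=\sqrt{K/n}$.

**Theorem 3** *Let $d\ge1$, $4\le q\le\infty$ and $\epsilon_n\to0$. If $K$ is bounded or $K/\log n\to\infty$, then*

$$0<\liminf_{n\to\infty}\ \sup_{\mathcal P_q}\frac{D_n}{\epsilon_n}\le\limsup_{n\to\infty}\ \sup_{\mathcal P_q}\frac{D_n}{\epsilon_n}<\infty. \tag{2.7}$$

Centering at $\mu$ is now a question about the first two moments alone. Under the conditions of Theorem 2(a), convergence of types shows that $\sqrt n(\mu_{NN}-\mu)\to N(0,\sigma_0^2)$, with $\sigma_0>0$, exactly when $\sqrt n(E\mu_{NN}-\mu)\to0$ and $\sigma_n\to\sigma_0$. For a scalar covariate, an elementary bias bound gives the following.

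**Corollary 1** *Assume (1.2), $1\le K\le\eta n/4$, $EY^2<\infty$ and $\sigma_n>0$. If $d=1$ and $m$ has finite total variation $\mathrm{TV}(m)$, then*

$$\sup_x\big|P\{\sqrt n(\mu_{NN}-\mu)/\sigma_n\le x\}-\Phi(x)\big|\le D_n+\frac{K\,\mathrm{TV}(m)}{\eta\,\sigma_n\sqrt n}. \tag{2.8}$$

For fixed $K$, $EY^4<\infty$ and $E\sigma^2(X)>0$, the right side is $O(n^{-1/2})$.

## 3 Least favorable designs

An average over $K$ neighbors is a mean trimmed by distance. A trimmed mean can have a nonnormal limit when the trimming point falls at a gap (Stigler 1973). The designs below exploit this effect locally.

Fix a unit vector $e$. A *block* with parameters $(n,K,v)$, placed at $x$, consists of three sites.

| Site | Probability | $p$ | $Y$ |
|---|---|---|---|
| $x$ | $2K/n$ | $1/2$ | $0$ |
| $x+e$ | $\sqrt K/n$ | $1$ | $v$ |
| $x+2e$ | $2K/n$ | $1$ | $0$ |

Blocks are placed at $10e,20e,\dots$. The remaining probability goes to a site at the origin, where $p=1$ and $Y=\pm1$ with equal probabilities. The mass of each site is spread by a smooth density within distance $1/10$. Since the sites are separated, $m$, $p$ and $\sigma^2$ have infinitely differentiable versions on $\mathbb R^d$.

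Let $n_1$ and $n_1'$ count the donors and nonrespondents at the first site of a block, and let $n_2$ count the units at its second site. If the third site holds at least $K$ units, the block contributes $v\Gamma$ to $n\mu_{NN}$, where

$$\Gamma=n_2+\frac{n_1'}K\min\{(K-n_1)_+,\,n_2\}. \tag{3.1}$$

Suppose $K\to\infty$ and $K/n\to0$. Then $n_1'/K\to1$ and $n_2/\sqrt K\to1$ in probability, and $(K-n_1)/\sqrt K$ converges in distribution to a standard normal $Z$. Hence

$$\Gamma/\sqrt K\to H=1+\min(Z_+,1) \tag{3.2}$$

in distribution. By the multinomial central limit theorem, finitely many such blocks have independent limits. All joint moments converge as well, because $0\le\Gamma\le n_2(1+n_1'/K)$.

Let $\varphi$ be the standard normal density. The first three moments of $H-1$ are

$$\varphi(0)-\varphi(1)+\Phi(-1),\qquad \tfrac12-\varphi(1),\qquad 2\varphi(0)-3\varphi(1)+\Phi(-1).$$

Thus $\kappa=E(H-EH)^3=0.049\ldots>0$.

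The first design adds up the skewness of many blocks. It is used for Theorem 3.

$$\text{Case 1}\ \begin{cases}J=\lfloor1/(30\epsilon_n^2)\rfloor\text{ triples of blocks},\\ \text{each triple with parameters }(n,K,2v),\ (n,K,-v),\ (n,K,-v),\\ v=K^{1/(2q-4)},\text{ with }v=1\text{ for }q=\infty.\end{cases}$$

The second design lets one block dominate at each sample size of a subsequence $n_k$. It is used for Theorem 2(b).

$$\text{Case 2}\ \begin{cases}\text{one block with parameters }(n_k,K_{n_k},v_k)\text{ for each }k\ge1,\\ v_k=k\sqrt{n_k/K_{n_k}}.\end{cases}$$

In both cases about $\sqrt K$ donors occupy the $K$th position for about $K$ nonrespondents. This accounts for the factor $\sqrt K$ in (2.3).

## 4 Discussion

Formula (1.4) suggests that increasing $K$ can only reduce the variance. This is not so in general when $K$ grows with $n$. In Case 2 the estimator fluctuates on a scale larger than $n^{-1/2}$ along a subsequence, although all the functions involved are smooth and (1.4) is finite.

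Theorem 1 extends to the matching estimator of an average treatment effect under unconfoundedness and $\eta\le p\le1-\eta$. That estimator is a difference of two estimators (1.3). Lemmas 2 and 3 below apply to each, and Sect. A.2 is unchanged once $\Lambda_q$ is replaced by the sum of its two values.

Several questions remain. The exact rate is not determined here for $2<q<4$, and the lower bound does not cover unbounded $K=O(\log n)$. The constant in (2.5) grows exponentially with $d$. Finally, a confidence interval for $\mu$ also requires an estimate of $\sigma_n$ and control of the bias, for which further assumptions such as those of Viel et al. (2025) are needed.

## Appendix: Proofs

### A.1 Three lemmas

In Sects. A.1 and A.2, subtract $\mu$ from $Y$, so that $\mu=0$, and put $S=n\mu_{NN}$. Positive constants $C$ and $c$ depend only on $d$, $\eta$ and $q$.

Let $\xi_i=(X_i,U_i)$ have distribution $\lambda$. Write $\zeta'\preceq_z\zeta$ if $\zeta'$ is ranked no later than $\zeta$ from the point $z$, and put

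$$\rho(z,\zeta)=\lambda\{\zeta':\zeta'\preceq_z\zeta\}.$$

For fixed $z=(x,u)$, the variable $\rho(z,\xi_1)$ is the randomized probability integral transform of $\|X_1-x\|$. It is therefore uniform on $[0,1]$.

Set $t_l=2^lK/(\eta n)$ and $N_l=8nt_l$, and let $l_*$ be the first $l\ge0$ with $t_l>1/4$. For $l<l_*$ define

$$B_l(z)=\{\zeta:\rho(z,\zeta)\le t_l\},$$

which has measure $t_l$. Let $B_{l_*}(z)$ be the whole space. These sets contain $z$, increase with $l$, and are initial segments for $\preceq_z$. In all cases $\lambda\{B_l(z)\}\le4t_l$. Note also that $N_{l_*}>2n$.

The first lemma is a form of the cone argument of Stone (1977).

**Lemma 1** *Let $\gamma=8(5^d+2)$, and fix $\zeta$ and $l$.*

(a) *In a finite set $\mathcal X$, at most $\gamma N$ points $z$ satisfy both $\zeta\in B_l(z)$ and $|\mathcal X\cap B_l(z)|\le N$.*

(b) $\lambda\{z:\zeta\in B_l(z)\}\le\gamma t_l$.

*Proof* Let $\zeta=(x,u)$. By comparison of volumes, the unit sphere splits into at most $5^d$ Borel sets in each of which all distances are less than one. Classify the points $(x',u')$ with $x'\ne x$ by the direction of $x'-x$. Classify those with $x'=x$ by whether $u'\ge u$.

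If $z,z'$ are in one class and $z'\preceq_\zeta z$, then $z'\preceq_z\zeta$. For the last two classes this is immediate. For the others it follows from

$$\|ae'-be\|\le a\|e'-e\|+b-a<b,\qquad 0<a\le b,$$

where $e,e'$ are the two directions. Consequently $\zeta\in B_l(z)$ implies $z'\in B_l(z)$.

For (a), apply this to the last qualifying point of each class. For (b), let $F$ be the part of the set in one class, and draw $z,z'$ independently from $\lambda$. Then

$$\lambda(F)^2\le2P(z,z'\in F,\ z'\preceq_\zeta z)\le8t_l\lambda(F).\qquad\square$$

Let $O_i=(\xi_i,\delta_i,Y_i)$, and let $O_1',\dots,O_n'$ be an independent copy of the sample. Call $(O_k,O_k')$ pair $k$, and let $\mathcal F_k$ be generated by the first $k$ pairs. Let $\nu_{kl}(z)$ count the points $\xi_1,\xi_1',\dots,\xi_k,\xi_k'$ in $B_l(z)$.

Below, $O_j^*$ means either $O_j$ for all $j$ or $O_j'$ for all $j$. Delete unit $j$, and let $Y_{(s)}(z)$ be the response of the $s$th remaining donor ranked from $z$, or zero if there is none. Inserting $O_j^*$ increases the total $S$ by $\sum_ia_{ij}$, where

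$$a_{jj}=\delta_j^*Y_j^*+\frac{1-\delta_j^*}K\sum_{s=1}^KY_{(s)}(\xi_j^*),\qquad a_{ij}=\frac{(1-\delta_i)\delta_j^*}K\{Y_j^*-Y_{(K)}(\xi_i)\}\chi_{ij}\quad(i\ne j).$$

Here $\chi_{ij}$ indicates that fewer than $K$ remaining donors precede $\xi_j^*$ from $\xi_i$.

Put $z_{ij}=\xi_i$ for $i\ne j$, and $z_{jj}=\xi_j^*$. Let $\ell_{ij}$ be the least $l<l_*$ for which $B_l(z_{ij})$ contains at least $K$ remaining donors and $\nu_{nl}(z_{ij})\le N_l$. If there is no such $l$, put $\ell_{ij}=l_*$. The variables $a_{ijl}=a_{ij}1\{\ell_{ij}=l\}$ have two properties.

- **(P1)** $a_{ijl}=0$ unless $\xi_j^*\in B_l(z_{ij})$ and $\nu_{nl}(z_{ij})\le N_l$.
- **(P2)** For $k\notin\{i,j\}$, changing pair $k$ does not change $a_{ijl}$ as long as $\xi_k$ and $\xi_k'$ both stay outside $B_l(z_{ij})$.

Define

$$A_{jl}^2=a_{jjl}^2+K\sum_{i\ne j}a_{ijl}^2.$$

**Lemma 2** *If $q\ge2$ and $E|Y|^q<\infty$, then $\|A_{jl}\|_q\le C4^{-l}\Lambda_q$ and $\|\sum_ia_{ij}\|_q\le C\Lambda_q$.*

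*Proof* Write $e_l$ for any bound of the form $C\exp(-c2^l)$. Such bounds absorb powers of $2^l$.

Condition on at most three pairs, including pairs $i$ and $j$. If $\ell_{ij}=l\ge4$, one of the two requirements fails at level $l-1$. The other units put a binomial number of donors in $B_{l-1}(z_{ij})$. Since $n\ge4$, its mean is at least $(n-3)\eta t_{l-1}\ge2^{l-3}K\ge2K$. The other pairs put a binomial number of points there, with mean at most $N_{l-1}/4$, and $N_{l-1}-6\ge N_{l-1}/2$. By Chernoff's bounds, the conditional probability of $\ell_{ij}=l$ is at most $2\exp(-2^{l-6}K)$. Hence that probability is at most

$$e_l\ \text{ for all }l,\qquad\text{and}\qquad e_lK^{-1/2}\ \text{ for }l\ge4. \tag{A.1}$$

For $i\ne j$, let $\mathcal E=\{\ell_{ij}=l,\ \delta_i=0,\ \xi_j^*\in B_l(\xi_i)\}$. Let $\mathcal E_k$ be the part of $\mathcal E$ on which unit $k$ is the $K$th remaining donor from $\xi_i$. These events do not involve the responses, so (1.2) gives

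$$K^qE|a_{ijl}|^q\le CE(|Y_j^*|^q1_{\mathcal E})+C\sum_{k\ne i,j}E\{M_q(X_k)1_{\mathcal E_k}\}. \tag{A.2}$$

By (A.1) and Lemma 1(b), the first term is at most $e_l(K/n)E|Y|^q$. In the same way, $\sum_kP(\mathcal E_k)\le P(\mathcal E)\le e_lK/n$.

Given pairs $i,j,k$, the event $\mathcal E_k$ requires a binomial variable with $n-3$ trials to equal $K-1\le(n-3)/2$. By Stirling's formula this has probability at most $C/\sqrt K$, whatever the success probability. Use this bound for $l<4$, and (A.1) for $l\ge4$. Then

$$P(\mathcal E_k\mid\text{pairs }i,j,k)\le e_lK^{-1/2}1\{\xi_j^*,\xi_k\in B_l(\xi_i)\}.$$

Integrating first over $\xi_j^*$ and then over $\xi_i$ yields

$$\sum_{k\ne i,j}E[\{M_q(X_k)-L\}_+1_{\mathcal E_k}]\le e_l\,nK^{-1/2}(K/n)^2E\{M_q(X)-L\}_+.$$

Insert $M_q\le L+(M_q-L)_+$ in (A.2) and minimize over $L$. This gives

$$E|a_{ijl}|^q\le e_lK^{1-q}n^{-1}\Lambda_q^q,\qquad i\ne j.$$

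For $i=j$, Jensen's inequality gives

$$|a_{jjl}|^q\le1\{\ell_{jj}=l\}\Big[|Y_j^*|^q+\frac1K\sum_{k\ne j}|Y_k|^q1\{\xi_k\in B_l(\xi_j^*)\}\Big].$$

By (A.1) and Lemma 1(b), its expectation is at most $e_lE|Y|^q$.

By (P1) and Lemma 1(a), at most $\gamma N_l$ of the $a_{ijl}$ are nonzero for given $j$ and $l$. Therefore

$$EA_{jl}^q\le CE|a_{jjl}|^q+CK^{q/2}N_l^{q/2-1}\sum_{i\ne j}E|a_{ijl}|^q\le e_l\Lambda_q^q.$$

The same count gives $|\sum_ia_{ijl}|\le C2^{l/2}A_{jl}$. Summing over $l$ proves the second assertion. $\square$

With $q=2$, Lemma 2 and the inequality of Efron and Stein (1981) give

$$\sigma_n^2\le C\Lambda_2^2\le C\sqrt K\operatorname{Var}(Y). \tag{A.3}$$

The next lemma is the source of the factor $\sqrt K$ in (2.5). It uses orthogonality of martingale differences in place of absolute bounds on second-order differences.

**Lemma 3** *Assume $EY^2<\infty$ and fix $l$. There are $\mathcal F_k$-measurable weights $\pi_{jk}\ge0$, $j<k$, with*

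$$\sum_{j<k}\pi_{jk}\le C4^lK,\qquad E\Big(\sum_{k>j}\pi_{jk}\Bigm|\mathcal F_j\Big)\le C4^lK, \tag{A.4}$$

*such that the following holds. If $G\in L^2(\mathcal F_n)$ and $g_k=E(G\mid\mathcal F_k)-E(G\mid\mathcal F_{k-1})$, then*

$$\operatorname{Cov}\Big(G,\sum_ia_{ijl}\Bigm|\mathcal F_j\Big)^2\le4\,E\Big(\sum_{k>j}\pi_{jk}g_k^2\Bigm|\mathcal F_j\Big)\,E(A_{jl}^2\mid\mathcal F_j). \tag{A.5}$$

*Proof* Drop the index $l$ from $B_l$, $N_l$ and $\nu_{kl}$. Define

$$J_k(z)=1\big\{\{\xi_k,\xi_k'\}\cap B(z)\ne\emptyset,\ \nu_{k-1}(z)\le N\big\},\qquad I_{ijk}=1\{\xi_j^*\in B(z_{ij})\}J_k(z_{ij}).$$

Fix $i,j$ and write $a=a_{ijl}$. Then

$$\operatorname{Cov}(G,a\mid\mathcal F_j)=\sum_{k>j}E(g_ka\mid\mathcal F_j).$$

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and pair $i$, and put $\alpha_k=E(a\mid\mathcal G_k)-E(a\mid\mathcal G_{k-1})$.

Take $k>j$ with $k\ne i$. By independence, $E(g_k\mid\mathcal G_{k-1})=0$. By (P2), $\alpha_k$ equals a $\mathcal G_{k-1}$-measurable variable $\alpha_k^0$ whenever pair $k$ misses $B(z_{ij})$. For $l<l_*$ that event has conditional probability $(1-t_l)^2>1/2$, so

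$$(\alpha_k^0)^2\le2E(\alpha_k^2\mid\mathcal G_{k-1}).$$

For $l=l_*$ take $\alpha_k^0=0$. By (P1), both $\alpha_k$ and $\alpha_k^0$ vanish outside the $\mathcal G_{k-1}$-measurable event $\{\xi_j^*\in B(z_{ij}),\ \nu_{k-1}(z_{ij})\le N\}$. Thus

$$E(g_ka\mid\mathcal G_{k-1})=E\{g_kI_{ijk}(\alpha_k-\alpha_k^0)\mid\mathcal G_{k-1}\},$$

$$E\{(\alpha_k-\alpha_k^0)^2\mid\mathcal G_{k-1}\}\le3E(\alpha_k^2\mid\mathcal G_{k-1}).$$

For $k=i>j$, (P1) gives $g_ia=g_iI_{iji}a$. Since $\sum_{k>j}E(\alpha_k^2\mid\mathcal F_j)\le E(a^2\mid\mathcal F_j)$, the Cauchy-Schwarz inequality yields

$$\operatorname{Cov}(G,a\mid\mathcal F_j)^2\le4E\Big(\sum_{k>j}I_{ijk}g_k^2\Bigm|\mathcal F_j\Big)E(a^2\mid\mathcal F_j).$$

A second application, to the sum over $i$, proves (A.5) with

$$\pi_{jk}=E\Big(I_{jjk}+\frac1K\sum_{i\ne j}I_{ijk}\Bigm|\mathcal F_k\Big).$$

For the first bound in (A.4), observe that

$$I_{jjk}=J_k(\xi_j^*),\qquad\sum_{j<k,\,j\ne i}I_{ijk}\le NJ_k(\xi_i).$$

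By Lemma 1(a), the sum of $J_k(z)$ over the points of the first $k-1$ pairs is at most $2\gamma N$. Also $J_k(\xi_k)\le1$, and Lemma 1(b) gives $\sum_{i>k}E\{J_k(\xi_i)\mid\mathcal F_k\}\le\gamma N$. Hence $\sum_{j<k}\pi_{jk}\le CN^2/K\le C4^lK$.

For the second bound, every pair that meets $B(z_{ij})$ raises its count. Therefore

$$\sum_{k>j}I_{ijk}\le(N+1)1\{\xi_j^*\in B(z_{ij}),\ \nu_j(z_{ij})\le N\}.$$

By Lemma 1(a), these indicators sum to at most $\gamma N$ over $i<j$. By Lemma 1(b), their expectations given $\mathcal F_j$ sum to at most $\gamma N$ over $i>j$. The term $i=j$ contributes at most $N+1$. The result is again at most $CN^2/K$. $\square$

### A.2 Proof of Theorem 1

Let $S^j$ be $S$ with $O_j$ replaced by $O_j'$. Put

$$\Delta_j=S-S^j,\qquad b_j=E(\Delta_j\mid\mathcal F_j),\qquad s_j=E(S\mid\mathcal F_j)-E(S\mid\mathcal F_{j-1}).$$

Given $\mathcal F_{j-1}$, the variable $b_j$ is the difference between $s_j$ and an independent copy of it. In particular it is conditionally symmetric, and $s_j=E(b_j\mid O_1,\dots,O_n)$. Define

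$$\tau^2=n\sigma_n^2,\qquad T=\frac12\sum_jb_j\Delta_j,\qquad T'=\sum_j|b_j|\Delta_j,$$

so that $ET=\tau^2$.

The first step is the inequality

$$\tau^2D_n\le\|T-ET\|_2+2\|T'\|_2. \tag{A.6}$$

It is a fixed-order version of the method of Chatterjee (2008), as adapted to the Kolmogorov distance by Lachièze-Rey and Peccati (2017) and Shao and Zhang (2019, 2025). A proof is included for completeness.

Let $W=(S-ES)/\tau$ and $W^j=W-\Delta_j/\tau$. Let $f$ be the bounded solution of

$$f'(w)-wf(w)=1\{w\le x\}-\Phi(x).$$

Then $|f'|\le1$, and $wf(w)$ is increasing and bounded by one in absolute value (Chen et al. 2011, Lemma 2.3). Exchanging $O_j$ and $O_j'$ shows that

$$E\{Wf(W)\}=\frac1\tau\sum_jE\{b_jf(W)\}=\frac1{2\tau}\sum_jE[b_j\{f(W)-f(W^j)\}].$$

The increasing function $h(w)=wf(w)+1\{w>x\}$ satisfies $|h|\le2$ and $|f'(w)-f'(w')|\le|h(w)-h(w')|$. Hence

$$|f(W)-f(W^j)-f'(W)\Delta_j/\tau|\le(\Delta_j/\tau)\{h(W)-h(W^j)\}.$$

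A second exchange gives $E\{|b_j|\Delta_jh(W^j)\}=-E\{|b_j|\Delta_jh(W)\}$. Thus

$$|E\{Wf(W)\}-\tau^{-2}E\{Tf'(W)\}|\le\tau^{-2}E\{T'h(W)\},$$

and (A.6) follows.

Note that $\Delta_j$ is the difference of the two versions of $\sum_l\sum_ia_{ijl}$, one for each meaning of $O_j^*$. Lemma 2 therefore gives $\|b_j\|_q\le\|\Delta_j\|_q\le C\Lambda_q$. Define $r$ by $1/r+1/q=1/2$, and put

$$\beta=\Big(\frac1n\sum_jE|b_j|^r\Big)^{1/r},\qquad Q=\sqrt{nK}\,\Lambda_q\beta.$$

Here $2<r\le q$ and $n^{-1}\sum_jEb_j^2=2\sigma_n^2$. Hölder's inequality gives, with $\theta=2/(q-2)$,

$$\beta\le C\sigma_n^{1-\theta}\Lambda_q^\theta,\qquad\sum_jEb_j^4\le Cn\beta^2\Lambda_q^2\le CQ^2. \tag{A.7}$$

Let $G_w=\sum_jw_j(\Delta_j-b_j)$, where $w_j=b_j$ for all $j$ or $w_j=|b_j|$ for all $j$. This variable is square integrable because $q\ge4$. Apply Lemma 3 to $G=G_w$, followed by the Cauchy-Schwarz inequality and the first bound in (A.4). Summing over the levels and the two versions,

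$$EG_w^2=\sum_jE\{w_j\operatorname{Cov}(G_w,\Delta_j\mid\mathcal F_j)\}\le C\sum_{l,*}(4^lK\,EG_w^2)^{1/2}\Big(\sum_jEb_j^2A_{jl}^2\Big)^{1/2}.$$

By Hölder's inequality and Lemma 2, the last factor is at most $C\sqrt n\,\beta4^{-l}\Lambda_q$. Therefore

$$\|G_w\|_2\le CQ. \tag{A.8}$$

Next consider $V=\sum_jE(s_j^2\mid\mathcal F_{j-1})$. The variable $E(V\mid\mathcal F_j)-\operatorname{Var}(S\mid\mathcal F_j)$ is $\mathcal F_{j-1}$-measurable. So the $j$th martingale difference of $V$ has second moment

$$\tfrac12E\{\operatorname{Var}(S\mid\mathcal F_j)-\operatorname{Var}(S^j\mid\mathcal F_j)\}^2=\tfrac12E\operatorname{Cov}(S+S^j,\Delta_j\mid\mathcal F_j)^2\le2E\operatorname{Cov}(S,\Delta_j\mid\mathcal F_j)^2,$$

where the last step exchanges $O_j$ and $O_j'$.

Put $\hat A_j^2=E(A_{jl}^2\mid\mathcal F_j)$ and apply Lemma 3 to $G=S$. Using Hölder's inequality, both bounds in (A.4), and $\|s_k\|_r\le\|b_k\|_r$,

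$$\begin{aligned}\sum_jE\operatorname{Cov}\Big(S,\sum_ia_{ijl}\Bigm|\mathcal F_j\Big)^2&\le4\sum_{j<k}E(\pi_{jk}s_k^2\hat A_j^2)\\&\le4\Big(\sum_{j<k}E\pi_{jk}|s_k|^r\Big)^{2/r}\Big(\sum_{j<k}E\pi_{jk}\hat A_j^q\Big)^{2/q}\le C4^{-l}Q^2.\end{aligned}$$

Minkowski's inequality over the levels and the two versions now gives

$$\|V-EV\|_2\le CQ. \tag{A.9}$$

Finally,

$$T-ET=V-EV+\frac12\sum_j\{b_j^2-E(b_j^2\mid\mathcal F_{j-1})\}+\frac12G_b,\qquad T'=\sum_j|b_j|b_j+G_{|b|}.$$

The two displayed sums have martingale differences as terms, the second by conditional symmetry. Each therefore has variance at most $\sum_jEb_j^4$. Combining (A.6) to (A.9),

$$D_n\le\frac{CQ}{n\sigma_n^2}\le C\sqrt{\frac Kn}\Big(\frac{\Lambda_q}{\sigma_n}\Big)^{1+\theta}.$$

Since $1+\theta=q/(q-2)$, this is (2.5). $\square$

### A.3 Proof of Theorem 2

(a) Constants may now depend on the distribution. By (2.1), $\sigma_n$ is bounded away from zero. If $q\ge4$, Theorem 1 gives, for every fixed $L$,

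$$D_n^2\le C\frac KnL^{2/(q-2)}+C\epsilon_n^2\big[E\{M_q(X)-L\}_+\big]^{2/(q-2)}.$$

The sequence $\epsilon_n$ is bounded. Let $n\to\infty$ and then $L\to\infty$.

If $2\le q<4$, put $L=\sqrt{n/K}$ and $\omega_n=(K^{q-1}/n^{q-2})^{1/2}$. Then $L\to\infty$ and $\omega_n=O(1)$. Split $Y$ into $Y^{\le}=Y1\{|Y|\le L\}$ and $Y^>=Y-Y^{\le}$. The estimator is linear in the response, so it splits in the same way. By (A.3), $n$ times the variance of the part due to $Y^>$ is at most

$$C\sqrt KL^{2-q}E(|Y|^q1\{|Y|>L\})=o(\omega_n).$$

Thus the value of $\sigma_n$ for $Y^{\le}$ differs from that for $Y$ by $o(1)$. Dominated convergence gives $E(Y^{\le})^4=o(L^{4-q})$. By Theorem 1 with exponent four, the value of $D_n^2$ for $Y^{\le}$ is

$$o(K^{3/2}L^{4-q}/n)=o(\omega_n).$$

Slutsky's theorem completes the proof of (a).

(b) The sequence $K^{q-1}/n^{q-2}$ is now unbounded, while $K/n\to0$. Write $K_k=K_{n_k}$ and $u_k=K_k/n_k$. Choose the subsequence so that

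$$u_1\le\frac1{20},\qquad u_k\le\frac1{kn_{k-1}}\quad(k\ge2),\qquad k^q\Big(\frac{n_k^{q-2}}{K_k^{q-1}}\Big)^{1/2}\le2^{-k}.$$

Then $K_k\to\infty$ and $u_k\le u_{k-1}/k$. The blocks of Case 2 have total probability at most $5\sum_ku_k\le1/2$. Hence the design is well defined, $E\sigma^2(X)\ge1/2$, and

$$E|Y|^q\le1+\sum_kv_k^q\sqrt{K_k}/n_k\le2.$$

At sample size $n_k$, three events have probability tending to one.

1. All later blocks are empty, since their expected total count is at most $10/(k+1)$.
2. The first site of every earlier block has at least $K_k$ donors. Each such count has mean at least $kK_k$, so the probability of failure is at most $ke^{-kK_k/8}$.
3. The third site of block $k$ has at least $K_k$ donors.

On these events, nonrespondents outside block $k$ receive their true value, zero. Therefore

$$n_k\mu_{NN}=v_k\Gamma+\sum_iY_i1\{X_i\text{ is outside block }k\}.$$

The last sum has variance at most $n_kEY^2$. Subtract its mean and divide by $k\sqrt{n_k}$. By (3.2), the result converges in distribution to $H$, which is neither degenerate nor normal. By convergence of types, no other normalization can give the limit $N(0,1)$. $\square$

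### A.4 Proof of Theorem 3

The upper bound follows from (2.1), (2.4) and Theorem 1, used with exponent four when $q=\infty$. For bounded $K$, take $p\equiv1$ and $Y=\pm1$ with equal probabilities, independently of $X$. The estimator then has an atom of probability of order $n^{-1/2}$, which gives the lower bound.

Now let $K/\log n\to\infty$, write $\epsilon=\epsilon_n=v\sqrt{K/n}$, and use Case 1. The blocks have total probability at most $15JK/n\le1/(2v^2)\le1/2$, and $\mu=0$. For finite $q$,

$$E|Y|^q\le1+3J(2v)^q\sqrt K/n\le1+2^q/10\le2^q.$$

For $q=\infty$, $|Y|\le2$. So the design belongs to $\mathcal P_q$.

Let $\Gamma_{j1},\Gamma_{j2},\Gamma_{j3}$ be the variables (3.1) of triple $j$. Let $S_0$ be the sum of the $n_0$ responses at the origin. Put

$$w_j=\frac{2\Gamma_{j1}-\Gamma_{j2}-\Gamma_{j3}}{\sqrt K},\qquad\tilde W=\frac{S_0}{\sqrt n}+\epsilon\sum_{j=1}^Jw_j.$$

Then $E\tilde W=0$. Moreover $\tilde W=\sqrt n\mu_{NN}$ except with probability at most $3Je^{-K/4}$, which is smaller than any power of $1/n$. Both variables are bounded by $2v\sqrt n$. Together with (2.1), this gives

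$$\sup_x|P(\tilde W\le x)-\Phi(x/\sigma_n)|\le D_n+o(1/n). \tag{A.10}$$

Let $\mathcal U$ be generated by $n_0$ and the $J$ unordered triples $\{\Gamma_{j1},\Gamma_{j2},\Gamma_{j3}\}$. The joint distribution of the counts is invariant under separate permutations of the blocks within each triple. Given $\mathcal U$, the variables $S_0,w_1,\dots,w_J$ are therefore independent with mean zero. Hence

$$E(e^{it\tilde W}\mid\mathcal U)=\cos^{n_0}(t/\sqrt n)\prod_j\psi_j(t),\qquad\psi_j(t)=E(e^{it\epsilon w_j}\mid\mathcal U).$$

Put $R_j=\max_s\Gamma_{js}/\sqrt K$. Then $|w_j|\le2R_j$, and all moments of $R_j$ are bounded. The event $\{\epsilon\max_jR_j\le1/4\}\in\mathcal U$ fails with probability $O(J\epsilon^4)=O(\epsilon^2)$. On this event, uniformly for $0\le t\le1$,

$$\log\psi_j(t)=-\frac{t^2\epsilon^2}2E(w_j^2\mid\mathcal U)-\frac{it^3\epsilon^3}6E(w_j^3\mid\mathcal U)+O(\epsilon^4R_j^4). \tag{A.11}$$

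These conditional moments are symmetric polynomials in the three variables $\Gamma_{js}/\sqrt K$. Since $J\epsilon^2\to1/30$, the joint moment convergence in (3.2) and Chebyshev's inequality give, in probability,

$$\epsilon^2\sum_jE(w_j^2\mid\mathcal U)\to\frac{\operatorname{Var}(H)}5,\qquad\epsilon^2\sum_jE(w_j^3\mid\mathcal U)\to\frac\kappa5.$$

Also $n_0/n$ tends in probability to $1$ if $q<\infty$, and to $3/5$ if $q=\infty$.

On the same event, (A.11) bounds $\epsilon^{-1}|\operatorname{Im}\prod_j\psi_j(t)|$ by $C\epsilon^2\sum_j(R_j^3+R_j^4)$, which is bounded in $L^2$. Expectations may therefore be taken in the limit. For a constant $a>0$,

$$\epsilon^{-1}E\sin(t\tilde W)\to-\frac\kappa{30}t^3e^{-at^2},$$

and the left side is uniformly bounded on $[0,1]$.

Choose a nonzero smooth function $g\ge0$ with compact support in $(0,1)$, and put $\Psi(x)=\int g(t)\sin(tx)\,dt$. Then $E\Psi(\tilde W)/\epsilon$ has a nonzero limit. The function $\Psi$ is odd, so it has mean zero under $N(0,\sigma_n^2)$, and $\Psi'$ is integrable. Integration by parts and (A.10) give

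$$|E\Psi(\tilde W)|\le\{D_n+o(1/n)\}\int|\Psi'|.$$

Since $\epsilon\ge n^{-1/2}$, it follows that $\liminf D_n/\epsilon>0$. $\square$

### A.5 Proof of Corollary 1

The bias $E\mu_{NN}-\mu$ is linear in $m$ and vanishes for constants. Up to a constant, $m$ is a signed mixture of indicators of open or closed half-lines, with total weight at most $\mathrm{TV}(m)$. It suffices to bound the bias for one such indicator.

The half-line and its complement divide the line into two sides. Let $I(X_1)$ consist of the points on the side of $X_1$ that lie between $X_1$ and the dividing point, with $X_1$ included. They are strictly closer to $X_1$ than any point on the other side. The error in imputing $m(X_1)$ is at most one, and it is zero if $I(X_1)$ contains $K$ donors.

For each side, the event that $X_1$ lies on it and $P_X\{I(X_1)\}\le u$ has probability at most $u$. The absolute bias is therefore at most

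$$2\int_0^1P\{\operatorname{Bin}(n-1,\eta u)<K\}\,du\le\frac{2K}{\eta n}.$$

Hence $|E\mu_{NN}-\mu|\le2K\,\mathrm{TV}(m)/(\eta n)$. Since $\Phi'\le1/2$, (2.8) follows. $\square$
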